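# Hinge-Loss Sufficient Dimension Reduction without Differentiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang and Shin (2022) obtained the rate $n^{-\tau/\{3(p+1+2\tau)\}}$ for the hinge-loss gradients that enter their weighted outer-product of gradients (wOPG) estimator. Here $p$ is the number of predictors and $\tau<1/2$ is the Hölder exponent of their density. That theorem assumes a differentiable Bayes rule, whose gradient is necessarily zero. We analyze the same estimator for every $\tau\le1$ and for class probabilities of bounded variation, which may jump. The estimator learns a gradient taken at the scale of the bandwidth, and these gradients span the central subspace. The rate is $n^{-\tau/(p+2+2\tau)}$, and it is minimax for this target. The central subspace is recovered at the same rate. An iterative refinement recovers it at the rate $n^{-(1+\tau)/(d+2+2\tau)}$, where $d$ is the structural dimension. All rates hold up to logarithmic factors. Under the same conditions, the least squares outer product of gradients can miss a direction entirely.

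**Keywords:** bounded variation, dimension reduction, gradient learning, minimax rate, support vector machine

## 1. Introduction

A predictor $X\in\mathbb R^p$ often acts on a response $Y$ through a few linear combinations. Sufficient dimension reduction expresses this as
$$Y\perp X\mid B^\top X,\tag{1}$$
and targets the smallest span of such a $B$, the central subspace $\mathcal S$. We assume that $\mathcal S$ exists and has dimension $d\ge1$. We take the columns of $B$ to be an orthonormal basis of $\mathcal S$ and put $P=BB^\top$. For $Y\in\{-1,1\}$, (1) says that $\eta(x)=\Pr(Y=1\mid X=x)$ is a function of $B^\top x$.

Inverse methods, from sliced inverse regression (Li, 1991) to principal support vector machines (Li et al., 2011; Shin et al., 2017), need a linearity condition on $X$. Forward methods such as the outer product of gradients (OPG; Xia et al., 2002) avoid it, because the gradients of $\eta$ lie in $\mathcal S$ for any design.

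Kang and Shin (2022) built a forward method from weighted large-margin classifiers, using the gradient learning of Mukherjee and Wu (2006). Let $w_\pi(1)=1-\pi$ and $w_\pi(-1)=\pi$, and let $f_\pi$ minimize the weighted hinge risk $E[w_\pi(Y)\{1-Yf(X)\}_+]$. Their Theorem 4 bounds the $L_1$ errors in $f_\pi$ and $\nabla f_\pi$ by
$$O_p\big(n^{-\tau/\{3(p+1+2\tau)\}}\big),\qquad 0<\tau<1/2.\tag{2}$$
It assumes, among other things, that $f_\pi$ and its partial derivatives belong to a reproducing kernel Hilbert space (RKHS). As Section 2.1 explains, this excludes a decision boundary inside the support.

Faster rates are known for smooth losses. Ahmad et al. (2024) obtained $n^{-1/(p+4)}$ for local logistic gradients at fixed points where $\eta$ is twice continuously differentiable. For smooth links and $d\le3$ or $d\le 4$, iterative least squares methods reach the root-$n$ rate up to logarithms (Hristache et al., 2001; Xia, 2007; Dalalyan et al., 2008). Yuan et al. (2023) reach it for differentiable links when the design density is known. For the hinge loss, Ganti and Gray (2013) proved that local linear fits are consistent classifiers. None of these results gives a rate for hinge-loss gradients, or for $\mathcal S$ when the link jumps and the design is unknown.

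This article provides both. We replace differentiability of $f_\pi$ by bounded variation of $\eta$, more than double the exponent in (2), and prove a matching lower bound. We then remove $p$ from the exponent. For $p=10$, $d=2$ and $\tau$ near $1/2$, the exponent in (2) is about $1/72$. Ours is about $1/26$, and about $3/10$ for the refined subspace estimator. The main tool is a stability bound for the linear support vector machine that deteriorates only near two values of $\pi$ (Lemma 11).

Several ingredients are borrowed. The Jensen argument for unbiasedness follows Li et al. (2011), and Gaussian-smoothed gradients serve as a target in Yuan et al. (2023). Rifkin et al. (1999) studied hinge fits with zero slope, and Koo et al. (2008) computed the Hessian of the hinge risk. The shrinking windows of Section 4.1 come from Hristache et al. (2001).

Section 2 defines the population target. Section 3 gives the upper and lower bounds, Section 4 treats the refinement and the squared loss, and Section 5 concludes. Appendix A contains the proofs.

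## 2. Weighted Outer-Product of Local Gradients

Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the operator norm, $Z\sim N(0,I_p)$, and $\phi$ is the standard normal density in the appropriate dimension. Weights range over $\Pi=[\delta,1-\delta]$ for a fixed $0<\delta<1/4$.

### 2.1 The Local Gradient

Given $\eta(X)=q$, the expected loss of a score $t$ is
$$\ell_\pi(q,t)=(1-\pi)q(1-t)_++\pi(1-q)(1+t)_+ .$$
Suppose $0<\eta<1$ and $\Pr\{\eta(X)=\pi\}=0$; the latter excludes only countably many weights. Then $f_\pi=\operatorname{sign}(\eta-\pi)$ almost surely (see Lin, 2002), and we use this version from now on. A differentiable function with values $\pm1$ is locally constant. Thus (2) applies only when $\nabla f_\pi=0$. On a connected support, it applies only when the Bayes rule always predicts the same class.

The information about $\mathcal S$ lies in the jumps of $f_\pi$, which can be seen at a positive scale.

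**Definition 1 (Local gradient)** *For $s>0$, let $\nabla_sf_\pi(u)$ be the component $g$ of a measurably chosen minimizer of*
$$(a,g)\mapsto E\,\ell_\pi\{\eta(u+sZ),\,a+s\,g^\top Z\}.$$

The definition does not involve the design density. If $\eta>\pi$ everywhere, or $\eta<\pi$ everywhere, the minimizer is $(\pm1,0)$ and $\nabla_sf_\pi=\nabla f_\pi$.

### 2.2 Foundation

Write $D\psi$ for the distributional gradient of $\psi$ and $|D\psi|$ for its variation measure. We use the following conditions.

**(A1)** The support $\mathcal X$ of $X$ is compact and convex. On $\mathcal X$, the density satisfies $c_\rho^{-1}\le\rho\le c_\rho$ and $|\rho(x)-\rho(u)|\le c_\rho|x-u|^\tau$, where $0<\tau\le1$.

**(A2)** $\eta(x)=\psi(B^\top x)$ for a Borel function $\psi:\mathbb R^d\to[2\delta,1-2\delta]$ with $|D\psi|(\mathbb R^d)\le c_\eta$.

**(A3)** $|D\eta|(\{x:\operatorname{dist}(x,\partial\mathcal X)\le t\})\le c_\eta t^\tau$ for $0<t\le1$.

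Conditions (C3)–(C5) of Kang and Shin (2022) are dropped, and no margin condition is imposed. We add convexity and the lower bounds on $\rho$, $\eta$ and $1-\eta$. The last two can always be enforced by flipping each label with probability $2\delta$, which preserves $\mathcal S$. Condition (A3) prevents jumps from running along the edge of the support. It holds, for instance, for every Lipschitz $\eta$.

Define the working matrix
$$M_s=\int_\Pi E\big[\nabla_sf_\pi(X)\nabla_sf_\pi(X)^\top\big]\,d\pi .$$

**Theorem 2** *Under (A1) and (A2), $\nabla_sf_\pi(u)\in\mathcal S$ for all $0<s\le1$, $\pi\in\Pi$ and $u$. There are $c,C>0$ such that, for all small $s$,*
$$\frac{c}{s\log^{3/2}(1/s)}\,P\ \preceq\ M_s\ \preceq\ \frac Cs\,P .$$
*In particular, $\operatorname{span}(M_s)=\mathcal S$.*

Up to a logarithm, a direction in which $\eta$ jumps and a direction in which it is smooth receive eigenvalues of the same order.

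## 3. Estimation via Gradient Learning

### 3.1 Formulation and Tuning

Let $(x_i,y_i)$, $i\le n$, be independent copies of $(X,Y)$. For a positive definite window matrix $A$ and a point $u$, put $z_i=A^{-1}(x_i-u)$ and
$$\hat R_{u,\pi}(a,b)=\frac1{n\det A}\sum_{i=1}^n\phi(z_i)\,w_\pi(y_i)\{1-y_i(a+b^\top z_i)\}_+ ,\qquad \epsilon=\Big(\frac{\log n}{n\det A}\Big)^{1/2}.$$
Let $\mathcal H_K$ be the RKHS of a strictly positive definite kernel, such as the Gaussian kernel. The fit $(\hat f_\pi,\hat g_\pi)$ minimizes
$$\frac1n\sum_{j=1}^n\hat R_{x_j,\pi}\{f(x_j),Ag(x_j)\}+\lambda\,\mathrm{pen}(f,g)\tag{3}$$
over $\mathcal H_K^{p+1}$, where $\mathrm{pen}$ is a positively weighted sum of squared RKHS norms. In this section $A=sI$. Then (3) is criterion (16) of Kang and Shin (2022), up to a constant factor. As they do, we take the fits to be measurable in $\pi$.

We choose $\lambda$, possibly depending on $\pi$, by a discrepancy rule. Let $\Delta_{j,\pi}$ be the excess of the $j$th summand of (3), evaluated at the fit, over $\min\hat R_{x_j,\pi}$.

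**(T)** For each $\pi\in\Pi$, $\ \max_j\Delta_{j,\pi}\le1$ and $n^{-1}\sum_j\Delta_{j,\pi}\le\epsilon^2$.

This rule can be checked by linear programming, and every sufficiently small $\lambda>0$ satisfies it. Indeed, some element of $\mathcal H_K^{p+1}$ interpolates the $n$ local minimizers, and $n^{-1}\sum_j\Delta_{j,\pi}$ is at most $\lambda$ times its penalty.

For a function $F_\pi(x)$, write
$$\langle F\rangle=\frac1n\sum_{j=1}^n\int_\Pi F_\pi(x_j)\,d\pi .$$
The wOPG matrix is $\hat M=\langle\hat g\hat g^\top\rangle$. Let $\hat P$ be the projection onto its $d$ leading eigenvectors.

### 3.2 Asymptotic Analysis

**Theorem 3** *Assume (A1)–(A3). There are $c,C>0$, depending only on $p,\mathcal X,\delta,\tau,c_\rho,c_\eta$, with the following property. If $n\ge C$ and $\epsilon+s^\tau\log n\le c$, then with probability at least $1-1/n$ all fits obeying (T) satisfy*
$$\langle|\hat f-f|\rangle\le C(s+\epsilon),\qquad \langle|\hat g-\nabla_sf|\rangle\le C\Big(\frac\epsilon s\log n+s^\tau\log^2n\Big).$$
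*For $s=n^{-1/(p+2+2\tau)}$ this gives*
$$\max\big\{\langle|\hat f-f|\rangle,\ \langle|\hat g-\nabla_sf|\rangle\big\}\le C\,n^{-\tau/(p+2+2\tau)}\log^2n.\tag{4}$$

The ratio of the exponents in (4) and (2) exceeds two, and tends to three as $p$ grows. At $\tau=1$ the exponent is $1/(p+4)$, the value that Ahmad et al. (2024) obtain from two derivatives of $\eta$.

Unlike the loss in (2), ours is integrated over $\pi$ and evaluated at the sample points, which is what $\hat M$ requires. The proof is uniform in the location. The same bounds therefore hold in expectation over a new $X$, if the fit at a new point $u$ is taken to minimize $\hat R_{u,\pi}$.

The exponent in (4) cannot be improved over this class by any estimator of the same target.

**Theorem 4** *Let $X$ be uniform on $[0,1]^p$ and $\delta\le1/8$. Let $\mathcal F_d$ consist of the $\eta$ with structural dimension $d$ that satisfy (A2) and (A3). For large $n$, with infima over all estimators,*

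*(a) $\inf_{\check g}\sup_{\mathcal F_p}E\langle|\check g-\nabla_sf|\rangle\ge c\,n^{-\tau/(p+2+2\tau)}(\log n)^{-1-p/2}$ when $s=n^{-1/(p+2+2\tau)}$;*

*(b) $\inf_{\check f}\sup_{\mathcal F_d}E\langle|\check f-f|\rangle\ge c\,n^{-1/(d+2)}$.*

*Both bounds remain true if only the sample points in $[1/4,3/4]^p$ are counted in the loss.*

Part (b) is the classical rate of Stone (1982), stated in our loss for use in Section 4.1. Theorems 2 and 3 together give rates for the working matrix and the subspace, and a consistent estimate of $d$.

**Corollary 5** *Assume (A1)–(A3) and (T), with $s=n^{-1/(p+2+2\tau)}$. For large $n$, with probability at least $1-1/n$,*
$$s\|\hat M-M_s\|\le Cn^{-\tau/(p+2+2\tau)}\log^2n,\qquad \|\hat P-P\|\le Cn^{-\tau/(p+2+2\tau)}\log^{7/2}n,$$
*and exactly $d$ eigenvalues of $s\hat M$ exceed $\log^{-2}n$. The constants and the threshold for $n$ may depend on $\eta$ and $\mathcal X$. They depend on $\rho$ only through $c_\rho$ and $\tau$.*

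## 4. Additional Issues

### 4.1 Removing the Ambient Dimension

Once $\mathcal S$ is roughly known, the window needs to be narrow only along $\mathcal S$. Put
$$L=2\sqrt{\log n},\qquad h=(\log n)^{-4/\tau},\qquad s_k=\max\{2^{-k}h,\ n^{-1/(d+2+2\tau)}\}.$$
Let $\mathcal J$ contain the indices $j$ for which the ball of radius $hL$ about $x_j$ lies in the convex hull of the sample. Let $\langle\cdot\rangle_{\mathcal J}$ denote $\langle\cdot\rangle$ with the sum restricted to $\mathcal J$.

Start from any orthogonal projection $Q_0$ of rank $d$. For $k=0,\dots,k_n-1$, where $k_n=\lceil\log_2n\rceil$, proceed as follows.

1. Solve (3) under rule (T) with $A_k=s_kQ_k+h(I-Q_k)$.
2. Let $\hat{\mathcal V}_k$ be the span of the $d$ leading eigenvectors of $A_k\langle\hat g\hat g^\top\rangle_{\mathcal J}A_k$.
3. Let $Q_{k+1}$ be the orthogonal projection onto $A_k^{-1}\hat{\mathcal V}_k$.

Finally, let $\hat f$ come from one more fit as in step 1, using $Q_{k_n}$ and $s=n^{-1/(d+2)}$.

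**Theorem 6** *Assume (A1) and (A2), and put $\kappa=4+(2p+4)/\tau$. For large $n$, with probability at least $1-1/n$,*
$$\|Q_{k_n}-P\|\le C\,n^{-(1+\tau)/(d+2+2\tau)}\log^\kappa n,\qquad \langle|\hat f-f|\rangle_{\mathcal J}\le C\,n^{-1/(d+2)}\log^\kappa n .$$

With probability tending to one, $\mathcal J$ includes all sample points in any fixed compact subset of the interior of $\mathcal X$. By Theorem 4(b), the second rate is therefore optimal up to logarithms. The subspace is learned polynomially faster than the classifiers.

### 4.2 Comparison with the Squared Loss

Let $g^{\rm LS}(u)$ be the population slope of the least squares regression of $1\{Y=1\}$ on $X$, with an intercept and weights $\phi\{(X-u)/s\}$. The usual OPG estimates $M^{\rm LS}_s=E[g^{\rm LS}(X)g^{\rm LS}(X)^\top]$.

**Proposition 7** *Let $\tau<1/2$ and $\delta\le1/16$. On $\mathcal X=[-1,1]^3$, let*
$$\eta(x)=\tfrac12+\tfrac18\{\operatorname{sign}(x_1)+x_2\},\qquad \rho_s(x)=\tfrac18\{1+s^\tau\sin(x_1/s)\sin(x_3/s)\}.$$
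*For small $s$, (A1)–(A3) hold with constants free of $s$. However, the projection $P_s^{\rm LS}$ onto the two leading eigenvectors of $M_s^{\rm LS}$ satisfies $\|P_s^{\rm LS}-P\|\to1$ as $s\to0$.*

Corollary 5 holds uniformly over these designs. With the squared loss, the bias created by the jump in $x_1$ overwhelms the signal in $x_2$.

## 5. Concluding Remarks

The hinge-loss wOPG estimator is consistent and exhaustive without differentiability of either the Bayes rule or the class probability. Its gradient rate is optimal up to logarithms. We do not claim that the subspace rates are minimax, and for smooth links the least squares methods cited in Section 1 can be faster. Our analysis takes $\tau$ as known and uses rule (T). It does not cover cross-validated penalties or a fixed finite grid of weights.

## Appendix A. Technical Proofs

The constants $c,C>0$ change from line to line. They depend only on the quantities listed in Theorem 3, except in Lemma 10 and its consequences, where they may also depend on $\eta$.

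We treat all windows of the form
$$A=sQ+h(I-Q),\qquad 0<s\le h\le1,\qquad \vartheta:=\|Q-P\|\le s/h,$$
where $Q$ is an orthogonal projection of rank $d$, and call them *admissible*. The case $h=s$ is $A=sI$. Since $\|(I-Q)P\|$ and $\|Q(I-P)\|$ are at most $\vartheta$,
$$s|v|\le|Av|\le2s|v|\quad(v\in\mathcal S),\qquad \|A^{-1}(I-P)\|\le2/h.\tag{5}$$

Put $\mathcal V=A\mathcal S$, and split $Z=Z_1+Z_2$ along $\mathcal V$ and $\mathcal V^\perp$. Write $\tilde z=(1,z^\top)^\top$ and $e=(1,0,\dots,0)^\top$. For a fixed $u$, the function $q(z)=\eta(u+Az)$ depends only on $z_1$. For a weight function $r$ and $\theta=(a,b)$, define
$$R^r_\pi(\theta)=E[r(Z)\,\ell_\pi\{q(Z),\theta^\top\tilde Z\}],\qquad V=V(u)=E[|q(Z)-\eta(u)|\,|\tilde Z|].$$
Let $(a_\pi,b_\pi)$ be a measurable minimizer of $R^1_\pi$. When $A=sI$, we have $b_\pi=s\nabla_sf_\pi(u)$.

A point $\theta$ is *$\xi$-stationary* for a convex function $R$ if $R(\theta')\ge R(\theta)-\xi|\theta'-\theta|$ for all $\theta'$. Equivalently, $R$ has a subgradient of norm at most $\xi$ at $\theta$. We often use the identity
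$$\ell_\pi(q,t)=\ell_\pi(q,0)-(q-\pi)t+(1-\pi)q(t-1)_++\pi(1-q)(-1-t)_+,\tag{6}$$
whose last two coefficients lie in $[2\delta^2,1]$. "By symmetry" refers to $\ell_\pi(q,t)=\ell_{1-\pi}(1-q,-t)$.

Put $y=B^\top u$ and $\Sigma=B^\top A^2B$. Let $k$ be the $N(y,\Sigma)$ density, which is that of $y+B^\top AZ$. Let $k_t$ be the $N(y,t^2I_d)$ density. By (5),
$$2^{-d}k_s\le k\le2^dk_{2s}.\tag{7}$$
Also $|Z_1|\le|B^\top AZ|/s$, and $Z_2$ is independent of $Z_1$. Hence
$$V(u)\le C\bar V_s(u),\qquad \bar V_s(u):=E|\eta(u+3sZ)-\eta(u)|,\qquad E\bar V_s(X)\le Cs.\tag{8}$$
The last bound follows from the translation inequality for functions of bounded variation (Ambrosio et al., 2000). For compact $U$, with closed $t$-neighborhood $U^t$, it states that
$$\int_U|\eta(u+v)-\eta(u)|\,du\le|v|\,|D\eta|(U^{|v|}).\tag{9}$$

### A.1 Proof of Theorem 2

The first two lemmas show that the slope vanishes when $\pi$ is far from the local class probability, and is large when $\pi$ is close to it.

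**Lemma 8** *Let $0\le r\le c_\rho$ and $Er(Z)\ge c_1>0$. With constants depending also on $c_1$:*

*(a) $R^r_\pi(\theta)\ge c|\theta|$, and for $\xi\le c/2$ every $\xi$-stationary point has norm at most $C$;*

*(b) if $|\eta(u)-\pi|>C(V+\xi)$, the only $\xi$-stationary point is $f_\pi(u)e$.*

**Proof** For unit vectors $w$ we have $\Pr(|w^\top\tilde Z|\le t)\le Ct$. Taking $t$ small gives $E[r|w^\top\tilde Z|]\ge c$. Since $\ell_\pi(q,t)\ge2\delta^2|t|$, the first claim follows. A $\xi$-stationary point satisfies $c|\theta|\le R^r_\pi(0)+\xi|\theta|$, which completes (a).

For (b), assume by symmetry that $\eta(u)>\pi$. With $t_-=(-t)_+$, identity (6) gives
$$\ell_\pi(q,1+t)-\ell_\pi(q,1)\ge(q-\pi)t_-+\pi(1-q)t_+\ge\big[2\delta^2\{\eta(u)-\pi\}-|q-\eta(u)|\big]|t|.$$
Hence $R^r_\pi(e+w)-R^r_\pi(e)\ge[c\{\eta(u)-\pi\}-V]|w|>\xi|w|$ for $w\ne0$. ∎

**Lemma 9** *Put $\bar q=Eq(Z)$ and $m=E[q(Z)Z]$.*

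*(a) If $|\pi-\bar q|\le2\delta^2$, then $m^\top b_\pi\ge0$.*

*(b) If $m\ne0$, $\Lambda=\{2\log(1/|m|)\}^{1/2}$ and $|\pi-\bar q|\le\delta^2|m|/\Lambda$, then $\pi\in\Pi$ and $m^\top b_\pi\ge|m|/(8\Lambda)$.*

**Proof** Suppose $|\pi-\bar q|\le2\delta^2$. By (6) and Jensen's inequality,
$$R^1_\pi(0)-R^1_\pi(a,b)\le(\bar q-\pi)a+m^\top b-2\delta^2(|a|-1)_+\le|\bar q-\pi|+m^\top b.$$
The left side is maximal at $(a_\pi,b_\pi)$. It equals $|\bar q-\pi|$ at one of $\pm e$, which proves (a).

For (b), note that $|m|\le1/2$, so $\Lambda\ge1$ and $\pi\in\Pi$. At the point $(0,m/(|m|\Lambda))$, the left side is at least $\{|m|-2\phi(\Lambda)\}/\Lambda\ge|m|/(5\Lambda)$. Since $1/5-\delta^2\ge1/8$, the claim follows. ∎

**Lemma 10** *For admissible $A$, $b_\pi\in\mathcal V$. Moreover, for each small $s$ there are functions $F_1,\dots,F_d:\mathcal X\to[0,C]$ with $EF_i(X)\ge cs$, vanishing outside a fixed compact subset of the interior of $\mathcal X$, such that the following holds. For every unit $v\in\mathcal S$ there is an $i$ with*
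$$\int_\Pi(v^\top A^{-1}b_\pi)^2d\pi\ge\frac{c\,F_i(u)}{s^2\log^{3/2}(1/s)}$$
*for all $u\in\mathcal X$ and all admissible $A$ with this $s$.*

**Proof** A nonzero component of $b$ in $\mathcal V^\perp$ adds to the score a centered normal variable independent of $Z_1$. Since $\ell_\pi(q,\cdot)$ is convex and not affine, this strictly increases the risk. Thus $b_\pi=AB\gamma$ for some $\gamma\in\mathbb R^d$, and $|\gamma|\ge|b_\pi|/(2s)$.

*Step 1: the direction of the slope.* Suppose $\gamma\ne0$, so that $R^1_\pi$ is differentiable at its minimizer. At $t=y+B^\top AZ$, the score is $H=a_\pi+\gamma^\top(t-y)$. The derivative of the loss in the score is
$$-W\psi(t)+\pi1\{H>-1\},\qquad W=(1-\pi)1\{H<1\}+\pi1\{H>-1\}\in[\delta,1].$$
Let $w\perp\gamma$. The variable $w^\top\Sigma^{-1}(t-y)$ is linear in $Z$ and independent of $H$. The first-order condition therefore gives $\int W\psi\,\partial_wk\,dt=0$.

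The function $W$ is constant along $w$. Mollify it as a function of $H$, integrate by parts, and pass to the limit. This gives $w^\top\int Wk\,dD\psi=0$, where $W$ takes midpoint values at its two jumps. Consequently,
$$\int Wk\,dD\psi\ \text{ is a multiple of }\gamma.\tag{10}$$

*Step 2: choice of $d$ locations.* Write $D\psi=\nu\mu$, with $\mu=|D\psi|$ and $|\nu|=1$. By the Besicovitch differentiation theorem, $\mu$-almost every point lies in the support of $\mu$ and is a Lebesgue point of $\nu$ with respect to $\mu$.

The values of $\nu$ at such points in the interior of $B^\top\mathcal X$ span $\mathbb R^d$. Otherwise a directional derivative of $\psi$ would vanish on that convex open set, and (1) would hold with $d-1$ directions. Choose such points $y_1,\dots,y_d$ with linearly independent values $\nu_i=\nu(y_i)$. Put
$$c_0=\min_{|w|=1}\max_i|w^\top\nu_i|\in(0,1],\qquad \varepsilon_0=4^{-d}\delta c_0/2.$$

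Choose $u_i$ in the interior of $\mathcal X$ with $B^\top u_i=y_i$. Take a ball $U_i$ about $y_i$ with $\mu(\partial U_i)=0$ and with radius $t_i$ so small that
$$\int_{U_i}|\nu-\nu_i|\,d\mu\le\varepsilon_0\,\mu(U_i)/2.$$
Also require that $\mathcal C_i=\{u:B^\top u\in U_i,\ |(I-P)(u-u_i)|<t_i\}$ have closure in the interior of $\mathcal X$. Define
$$J(y)=\int k_s\,d\mu,\qquad J_i(y)=\int k_{2s}|\nu-\nu_i|\,d\mu,\qquad G_i=\{y\in U_i:J_i\le\varepsilon_0J,\ J\ge s\}.$$
Then
$$\int_{G_i}J\ \ge\ \int_{U_i}J-\varepsilon_0^{-1}\int_{U_i}J_i-s\operatorname{vol}(U_i).$$
By Fubini's theorem and dominated convergence, the right side has a limit of at least $\mu(U_i)/2>0$ as $s\to0$. Hence the function
$$F_i(u)=sJ(B^\top u)\,1\{u\in\mathcal C_i,\ B^\top u\in G_i\}$$
satisfies $EF_i(X)\ge cs$ for small $s$.

*Step 3: conclusion.* Let $y\in G_i$, and let $W$ be any Borel function with values in $[\delta,1]$. By (7),
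$$\left|\frac{\int Wk\,dD\psi}{\int Wk\,d\mu}-\nu_i\right|\le\frac{2^dJ_i}{\delta2^{-d}J}\le\frac{c_0}2.\tag{11}$$
Gaussian integration by parts gives $B^\top Am=\Sigma\int k\,dD\psi$. Taking $W=1$ in (11) thus yields $|m|\ge csJ\ge cs^2$. In particular, $F_i\le C$.

Choose $i$ with $|v^\top B\nu_i|\ge c_0$. By (10) and (11),
$$|v^\top A^{-1}b_\pi|=|v^\top B\gamma|\ge c_0|\gamma|/3\ge c|b_\pi|/s.$$
Finally, Lemma 9(b) gives $\int_\Pi|b_\pi|^2d\pi\ge c|m|/\Lambda^3\ge csJ/\log^{3/2}(1/s)$. ∎

**Proof of Theorem 2** Lemma 10 with $A=sI$ gives the inclusion and the lower bound. Lemma 8 with $r=1$ and $\xi=0$ gives $\int_\Pi|b_\pi|^2d\pi\le CV$. The upper bound then follows from (8). ∎

### A.2 Proof of Theorem 3

The hinge risk is not strongly convex, so a small perturbation can move its minimizer far. The next lemma shows that this happens only near two weights.

**Lemma 11** *Let $c_\rho^{-1}\le r\le c_\rho$. There are $\pi_+,\pi_-\in\Pi$, depending on $q$ and $r$, such that for $0<\xi\le c$ any two $\xi$-stationary points of $R^r_\pi$ are at distance at most*
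$$C\min\Big\{1,\ \frac{\xi}{\min_\pm|\pi-\pi_\pm|}\Big\}.$$
*The integral of this bound over $\Pi$ is at most $C\xi\log(1/\xi)$.*

**Proof** *Step 1: the two weights.* With $H=w^\top\tilde Z$, define the sublinear function
$$T_\pi(w)=E[r\{(1-\pi)qH_-+\pi(1-q)H\}].$$
Then
$$R^r_\pi(\theta)=R^r_\pi(e)+T_\pi(\theta-e)+\pi E[r(1-q)(-1-\theta^\top\tilde Z)_+].\tag{12}$$
Let $\beta_+(\pi)=\min_{|w|=1}T_\pi(w)$, which is continuous in $\pi$. We claim that
$$\pi'-\pi\le C\{|\beta_+(\pi)|+|\beta_+(\pi')|\}\qquad\text{for }\pi<\pi'\text{ in }\Pi.\tag{13}$$

It suffices to treat the case where $|\beta_+(\pi)|$ is below a small constant. Let $w$ attain $\beta_+(\pi)$. Since $T_\pi(w)\ge2\delta^2E[r|H|]-2E[rH_-]$, we have $E[rH_-]\ge c$. Therefore
$$\frac{\beta_+(\pi')}{\pi'}\le\frac{T_{\pi'}(w)}{\pi'}=\frac{\beta_+(\pi)}\pi-\Big(\frac1\pi-\frac1{\pi'}\Big)E[rqH_-]\le\frac{\beta_+(\pi)}\pi-c(\pi'-\pi),$$
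which proves (13).

Let $\pi_+$ minimize $|\beta_+|$ on $\Pi$. Define $\beta_-$ and $\pi_-$ by symmetry, expanding about $-e$. With $\beta=\min_\pm|\beta_\pm(\pi)|$, (13) gives $\min_\pm|\pi-\pi_\pm|\le C\beta$. By Lemma 8(a), it remains to prove the bound $C\xi/\beta$ when $\beta\ge2\xi$.

*Step 2: both margins carry mass.* If $\beta_+(\pi)>0$, then $\beta_+(\pi)>\xi$, and (12) shows that $e$ is the only $\xi$-stationary point. The case $\beta_-(\pi)>0$ is symmetric. We may therefore assume $\beta_\pm(\pi)\le-\beta$.

Let $\theta=(a,b)$ be $\xi$-stationary, and let $w$ attain $\beta_+(\pi)$. Take the directional derivative of (12) at $\theta$ along $w$. By sublinearity,
$$-\xi\le-\beta+c_\rho E[|\tilde Z|1\{\theta^\top\tilde Z\le-1\}].$$
The expectation is thus at least $c\beta$. By symmetry, so is $E[|\tilde Z|1\{\theta^\top\tilde Z\ge1\}]$. In particular, $b\ne0$.

Put $t_\pm=(\pm1-a)/|b|$. One of the two events is a half-space at distance $t^*=\max_\pm|t_\pm|$ from the origin, and the corresponding expectation is at most $C\phi(t^*)$. Hence $\phi(t_\pm)\ge c\beta$.

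*Step 3: curvature.* Let $\Phi(\theta)=E(|\theta^\top\tilde Z|-1)_+$, which is smooth where $b\ne0$. By (6), $R^r_\pi-2\delta^2c_\rho^{-1}\Phi$ is convex. For $w=(w_0,\,w_1b/|b|+w_2)$ with $w_2\perp b$, differentiation gives
$$w^\top\nabla^2\Phi(\theta)w=\sum_\pm\frac{\phi(t_\pm)}{|b|}\{(w_0+t_\pm w_1)^2+|w_2|^2\}.$$
Because $|\theta|\le C$,
$$\sum_\pm(w_0+t_\pm w_1)^2=2(w_0-aw_1/|b|)^2+2w_1^2/|b|^2\ge c(w_0^2+w_1^2).$$
Thus $R^r_\pi$ is $c\beta$-strongly convex in a neighborhood of each $\xi$-stationary point.

*Step 4: continuation.* Let $\zeta$ be a subgradient at $\theta$ with $|\zeta|\le\xi$. For $t\in[0,1]$, the function $\theta'\mapsto R^r_\pi(\theta')-t\zeta^\top\theta'$ is coercive by Lemma 8(a), and its minimizers are $\xi$-stationary for $R^r_\pi$. By Step 3 it has a unique minimizer $\theta(t)$.

Local strong convexity and global convexity give $|\theta(t')-\theta(t)|\le C\xi|t'-t|/\beta$ for all $t'$ close to $t$. This holds at every $t$, so $|\theta(1)-\theta(0)|\le C\xi/\beta$. Here $\theta(1)=\theta$, and $\theta(0)$ is the unique minimizer of $R^r_\pi$. The triangle inequality completes the proof. ∎

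**Lemma 12** *Set $\rho=0$ outside $\mathcal X$. With probability at least $1-n^{-2}$, the following holds for all $u$, all $\pi$ and all $A$ with $\epsilon\le1$: for $r(z)=\rho(u+Az)$, the function $\hat R_{u,\pi}-R^r_\pi$ is $C\epsilon$-Lipschitz.*

**Proof** Consider the events that $X$ lies in the intersection of an ellipsoid with at most two half-spaces and $Y$ takes a specified value. They form a class whose VC dimension depends only on $p$. We apply the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-n^{-2}$, the empirical frequency of every such event $G$ differs from $\Pr(G)$ by at most
$$C\big[\{\Pr(G)\log n/n\}^{1/2}+\log n/n\big].$$
Write $z=A^{-1}(x-u)$. If the ellipsoid is $\{|z|\le t\}$, then $\Pr(G)\le Ct^p\det A$, and the deviation is at most $C(1+t^{p/2})\epsilon\det A$.

The derivative of $\hat R_{u,\pi}$ along a segment is almost everywhere a linear combination of sample means of
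$$(\det A)^{-1}\phi(z)\,\tilde z_l\,1\{y=\pm1\}\,1\{y\theta^\top\tilde z<1\}.$$
The derivative of $R^r_\pi$ is the same combination of expectations. Now use the representations
$$\phi(z)=\phi(0)\int_0^\infty te^{-t^2/2}1\{|z|\le t\}\,dt,\qquad z_l=\int_0^t\big(1\{z_l>t'\}-1\{z_l<-t'\}\big)dt'\quad(|z|\le t).$$
They bound each difference between a sample mean and its expectation by $C\epsilon\int_0^\infty t(1+t)(1+t^{p/2})e^{-t^2/2}dt\le C\epsilon$. ∎

Recall that $L=2\sqrt{\log n}$. For large $n$, $E[|\tilde Z|^21\{|Z|>L\}]\le1/n\le\epsilon$. Call $u\in\mathcal X$ *interior* if $\operatorname{dist}(u,\partial\mathcal X)\ge hL$. The next lemma bounds the error at one location. Part (c) is needed only for Theorem 6.

**Lemma 13** *Work on the event of Lemma 12. Let $A$ be admissible with $\epsilon+h^\tau\log n\le c$. Let $u\in\mathcal X$, and suppose that $u$ is interior or $h=s$. Let $\hat\theta_\pi=(\hat a_\pi,\hat b_\pi)$ satisfy $\Delta_\pi:=\hat R_{u,\pi}(\hat\theta_\pi)-\min\hat R_{u,\pi}\le1$, and put $\bar\Delta=\epsilon^{-1}\int_\Pi\Delta_\pi d\pi$. Then $|\hat\theta_\pi|\le C$ and*

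*(a) $\int_\Pi\{|\hat a_\pi-f_\pi(u)|+|\hat b_\pi-b_\pi|\}d\pi\le C(\bar\Delta+V+\epsilon)$.*

*If $u$ is interior, then also, with $\omega=s^\tau+h^{1+\tau}\vartheta/s$,*

*(b) $\int_\Pi|\hat b_\pi-b_\pi|\,d\pi\le C(\bar\Delta+\epsilon\log n+h^\tau V\log^2n)$;*

*(c) $\int_\Pi\operatorname{dist}(\hat b_\pi,\mathcal V)\,d\pi\le C(\bar\Delta+\epsilon\log n+\omega V\log^2n)$.*

**Proof** Let $r(z)=\rho(u+Az)$. Then $Er(Z)\ge c$. This is clear for interior $u$. For $h=s$, convexity gives $\Pr(u+sZ\in\mathcal X)\ge\Pr(u+Z\in\mathcal X)\ge c$. Lemmas 8(a) and 12 now give $c|\hat\theta_\pi|\le R^r_\pi(0)+1+C\epsilon|\hat\theta_\pi|$, so $|\hat\theta_\pi|\le C$.

Following Ekeland (1974), let $\theta^*_\pi$ minimize $\hat R_{u,\pi}(\theta)+\epsilon|\theta-\hat\theta_\pi|$. Then $|\theta^*_\pi-\hat\theta_\pi|\le\Delta_\pi/\epsilon$, and $\theta^*_\pi$ is $\epsilon$-stationary for $\hat R_{u,\pi}$. By Lemma 12 it is $C\epsilon$-stationary for $R^r_\pi$.

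By Lemma 8, both $\theta^*_\pi$ and $(a_\pi,b_\pi)$ are bounded, and both equal $f_\pi(u)e$ unless
$$|\pi-\eta(u)|\le C(V+\epsilon).\tag{14}$$
This proves (a), and reduces (b) and (c) to the weights satisfying (14).

Let $u$ be interior. Extend $\rho$ to $\mathbb R^p$ by composing it with the nearest-point projection onto $\mathcal X$. The extension obeys the bounds in (A1). From now on, define $r$ with this extension. This changes $R^r_\pi$ by a $(C/n)$-Lipschitz function, so $\theta^*_\pi$ remains $C\epsilon$-stationary.

*The subgradient integrand is small.* By the interchange of subdifferential and expectation (Rockafellar and Wets, 1982), the subgradients of $R^r_\pi$ at $\theta$ are exactly the vectors
$$\zeta=E[r(Z)\sigma(Z)\tilde Z],$$
where $\sigma(z)$ is a measurable subgradient of $\ell_\pi\{q(z),\cdot\}$ at $\theta^\top\tilde z$. We have $|\sigma|\le1$. By (6), $\sigma=\pi-q+\chi$ with $|\chi|\le\chi\,\theta^\top\tilde z$. Hence
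$$E[r|\chi|]\le\zeta^\top\theta+E[r(q-\pi)\theta^\top\tilde Z].$$
Suppose $|\theta|\le C$, $|\zeta^\top\theta|\le C\epsilon$ and (14) holds. Then $E|\sigma|\le C(V+\epsilon)$. Splitting at $|Z|=L$ gives
$$E[|\sigma|\,|\tilde Z|^2]\le C(V+\epsilon)\log n.\tag{15}$$

*Proof of (b).* At $\theta^*_\pi$, choose $\sigma$ with $|\zeta|\le C\epsilon$. The vector $E[\sigma\tilde Z]$ is a subgradient of $R^1_\pi$ at the same point, and
$$|\rho(u)E[\sigma\tilde Z]-\zeta|\le c_\rho h^\tau E[|\sigma||\tilde Z|^2].$$
By (15), $\theta^*_\pi$ is $\xi$-stationary for $R^1_\pi$ with $\xi=C(\epsilon+h^\tau V\log n)$. Since $\xi\ge n^{-1/2}$, Lemma 11 gives (b).

*Proof of (c).* Let $\theta^\circ_\pi$ minimize $R^r_\pi$ over $\mathbb R\times\mathcal V$. It is bounded by Lemma 8(a). On this subspace the loss depends only on $Z_1$. Conditioning on $Z_1$, we can choose $\sigma=\sigma(Z_1)$ with $E[r\sigma]=0$ and $E[r\sigma Z_1]=0$. The corresponding subgradient $\zeta$ of the unrestricted risk satisfies $\zeta^\top\theta^\circ_\pi=0$ and
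$$|\zeta|=\big|E[\sigma(Z_1)\,r(Z)(Z_2-z_0)]\big|,\qquad z_0:=E[r(Z_2)Z_2]/Er(Z_2).$$

For $w\in\mathcal V^\perp$, put $\Psi(w)=E[r(Z_2+w)(Z_2-z_0)]$, so that $\Psi(0)=0$. When $\Psi$ is differentiated, the derivative falls on the kernel $(z-z_0)\phi(z)$, and the differentiated kernel integrates to zero. Since $|r(z+w)-r(w)|\le c_\rho h^\tau|z|^\tau$, the derivative of $\Psi$ has norm at most $Ch^\tau$. Thus $|\Psi(w)|\le Ch^\tau|w|$.

Let $G=A^{-1}(I-P)A$, whose range lies in $\mathcal V^\perp$. For $z_1=Av$ with $v\in\mathcal S$, we have $A^2v=s^2v+(h^2-s^2)(I-Q)v$. So (5) gives $|Gz_1|\le2h\vartheta|z_1|/s$. Moreover, $Az=A(z_2+Gz_1)+PAz_1$ and $\|PA\|\le2s$. Hence $|r(z)-r(z_2+Gz_1)|\le Cs^\tau|z_1|^\tau$. Together these bounds give
$$\big|E[r(Z)(Z_2-z_0)\mid Z_1]\big|\le|\Psi(GZ_1)|+Cs^\tau|Z_1|^\tau\le C\omega(1+|Z_1|).$$

Now use (15) and $\omega\le2h^\tau$. Both $\theta^\circ_\pi$ and $\theta^*_\pi$ are $\xi$-stationary for $R^r_\pi$ with $\xi=C(\epsilon+\omega V\log n)$. Lemma 11 gives (c). ∎

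**Proof of Theorem 3** For a fixed $F$ with values in $[0,C]$, Bernstein's inequality gives, with probability at least $1-2n^{-3}$,
$$\tfrac12EF(X)-C\frac{\log n}n\le\frac1n\sum_jF(x_j)\le2EF(X)+C\frac{\log n}n.\tag{16}$$
Apply this to $\bar V_s$ and to its restriction to non-interior points. By (8), the first has mean at most $Cs$. By (9) and (A3), splitting at $|Z|=L$, the second has mean at most $Cs(4sL)^\tau+1/n$.

Use Lemma 13 at $u=x_j$ with $\hat\theta_\pi=(\hat f_\pi(x_j),s\hat g_\pi(x_j))$. By (T), the sample mean of $\bar\Delta$ is at most $\epsilon$. Part (a) gives $\langle|\hat f-f|\rangle\le C(s+\epsilon)$. Part (b) at interior points and part (a) at the remaining points give
$$s\langle|\hat g-\nabla_sf|\rangle\le C(\epsilon\log n+s^{1+\tau}\log^2n).$$
The failure probability is at most $n^{-2}+4n^{-3}$. For $s=n^{-1/(p+2+2\tau)}$ we have $\epsilon=s^{1+\tau}\sqrt{\log n}$, which yields (4). ∎

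### A.3 Proof of Theorem 4

We use Assouad's method. For (a), take $d=p$ and the stated $s$. For (b), take $s=n^{-1/(d+2)}$. Let $x'$ denote the first $d$ coordinates of $x$.

Fix a smooth $\varphi:\mathbb R^d\to[-1,1]$, supported in the unit ball, with $\varphi(0)\ne0$ and $E[\varphi(Z')Z']\ne0$. For some $r_0\in(0,1)$, both $|\varphi(v)|$ and $|E[\varphi(v+Z')Z']|$ are at least $c$ when $|v|\le r_0$.

Choose centers $v_1,\dots,v_N\in[1/3,2/3]^d$ on a grid. In (a), use spacing $s(L+2)$, so that $N\ge c(sL)^{-p}$. In (b), use spacing $2s$, so that $N\ge cs^{-d}$. For $\iota\in\{-1,1\}^N$, put
$$\eta_\iota(x)=\frac12+\alpha\sum_{l=1}^N\iota_l\,\varphi\Big(\frac{x'-v_l}s\Big),\qquad \alpha=c_2(ns^d)^{-1/2}\le c_2s.$$
For small $c_2$, these functions satisfy (A2) and (A3). Each is nonconstant and equals $1/2$ when $x'$ is near the boundary of $[0,1]^d$. Hence it is constant along no direction of $\mathbb R^d$, and it belongs to $\mathcal F_d$.

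Let $\iota$ and $\iota^\dagger$ differ only in coordinate $l$, and mark the quantities under $\iota^\dagger$ by a dagger. Consider a point $u$ of the cell $\{u\in[1/4,3/4]^p:|u'-v_l|\le r_0s\}$. In (b),
$$\int_\Pi|f_\pi(u)-f^\dagger_\pi(u)|\,d\pi=2|\eta(u)-\eta^\dagger(u)|\ge c\alpha=:D.$$

In (a), the other bumps lie outside $\{|z|<L\}$. Hence $|m|\ge c\alpha$ and $|m+m^\dagger|\le2\alpha/n$. Both $\bar q$ and $\bar q^\dagger$ are within $\alpha$ of $1/2$. By Lemma 9, there is an interval of weights of length at least $c\alpha/L$ on which
$$m^\top b_\pi\ge|m|/(8L),\qquad (m^\dagger)^\top b^\dagger_\pi\ge0.$$
Since $|b^\dagger_\pi|\le C$, it follows that $|b_\pi-b^\dagger_\pi|\ge c/L$ on this interval. Thus
$$\int_\Pi|\nabla_sf_\pi(u)-\nabla_sf^\dagger_\pi(u)|\,d\pi\ge\frac{c\alpha}{sL^2}=:D.$$

With probability at least $1/2$, the cell contains at least $cns^d$ sample points and the support of the $l$th bump contains at most $Cns^d$. Given such a design, the Kullback–Leibler divergence between the two laws of the labels is at most $Cns^d\alpha^2=Cc_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$.

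By the triangle inequality, the two expected losses of any estimator on this cell sum to at least $cs^dD$. Average over $\iota$ and sum over the disjoint cells. The maximal risk is at least $cNs^dD$. This is at least $cs^\tau L^{-p-2}$ in (a) and $cn^{-1/(d+2)}$ in (b). ∎

### A.4 Proof of Corollary 5

Write $\hat b=s\hat g$ and $b=s\nabla_sf$. Both are bounded at the sample points, by Lemmas 8 and 13. Hoeffding's inequality gives $\|\langle bb^\top\rangle-s^2M_s\|\le C\epsilon$ with probability at least $1-n^{-2}$. Therefore
$$s^2\|\hat M-M_s\|\le C\langle|\hat b-b|\rangle+C\epsilon\le Cs^{1+\tau}\log^2n.$$

Let $\lambda_i$ denote the $i$th largest eigenvalue. Theorem 2 and Weyl's inequality give $\lambda_d(s\hat M)\ge c\log^{-3/2}n$, and $\lambda_i(s\hat M)\le Cs^\tau\log^2n$ for $i>d$. This identifies $d$.

A unit vector $w$ in the range of $\hat P$ equals $\hat Mw'$ with $|w'|\le1/\lambda_d(\hat M)$. Since $(I-P)M_s=0$,
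$$|(I-P)w|\le\|\hat M-M_s\|/\lambda_d(\hat M)\le Cs^\tau\log^{7/2}n.$$
For projections of equal rank, $\|\hat P-P\|=\|(I-P)\hat P\|$, which completes the proof. ∎

### A.5 Proof of Theorem 6

Every $x_j$ with $j\in\mathcal J$ is interior, because $\mathcal X$ is convex. Any compact subset of the interior of $\mathcal X$ lies in the interior of a polytope whose vertices are in the interior of $\mathcal X$. With probability at least $1-Ce^{-cn}$, small fixed balls around these vertices all contain sample points. Since $hL\to0$, the set $\mathcal J$ then contains every sample point of the compact subset. We apply this to the compact set in Lemma 10.

We work on this event, on the event of Lemma 12, and on the events (16) for $\bar V_s,F_1,\dots,F_d$ at each of the $O(\log n)$ deterministic bandwidths used. Their intersection has probability at least $1-1/n$ for large $n$. None of these events involves $Q$, so the bounds below apply to data-dependent windows.

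We show by induction that $\vartheta_k=\|Q_k-P\|\le s_k/h$. This holds for $k=0$, since $s_0=h$. Assume it at step $k$, and drop the index from $A$, $s$ and $\epsilon$. Since $s\ge n^{-1/(d+2+2\tau)}$ and $\epsilon/s$ decreases in $s$, for large $n$ we have
$$\epsilon\le s^{1+\tau}h^{-p/2}\sqrt{\log n},\qquad \epsilon\le sh^\tau=s\log^{-4}n.\tag{17}$$

Put $\hat b=A\hat g$, $\hat N=\langle\hat b\hat b^\top\rangle_{\mathcal J}$ and $N=\langle bb^\top\rangle_{\mathcal J}$. Lemma 10 and (16) give $A^{-1}NA^{-1}\succeq cs^{-1}(\log n)^{-3/2}P$. By (5), $\lambda_d(N)\ge cs\log^{-3/2}n$. Lemma 13(b), (8), (16) and (17) give $\|\hat N-N\|\le Cs\log^{-2}n$. Hence $\lambda_d(\hat N)\ge cs\log^{-3/2}n$.

Let $w\in\hat{\mathcal V}_k$ be a unit vector. Writing $w=\hat Nw'$ as in Section A.4 and using Lemma 13(c), we obtain
$$\varrho:=\operatorname{dist}(w,\mathcal V)\le\frac{C\langle\operatorname{dist}(\hat b,\mathcal V)\rangle_{\mathcal J}}{\lambda_d(\hat N)}\le C\Big(\frac\epsilon s+s^\tau+\frac{h^{1+\tau}\vartheta_k}s\Big)\log^{7/2}n .$$
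Each term in parentheses is at most $\log^{-4}n$, so $\varrho\le1/16$ for large $n$.

Write $w=Av+w''$ with $v\in\mathcal S$ and $|w''|=\varrho$. By (5),
$$|A^{-1}w|\ge\frac{1-\varrho}{2s}-\frac\varrho s\ge\frac1{4s},\qquad |(I-P)A^{-1}w|\le\frac{2\varrho}h.$$
Thus the unit vector along $A^{-1}w$ is within $8\varrho s/h$ of $\mathcal S$. In particular, $\vartheta_{k+1}\le s_k/(2h)\le s_{k+1}/h$, which closes the induction.

Inserting the full bound on $\varrho$ and the first part of (17) gives, for large $n$,
$$\vartheta_{k+1}\le\tfrac14\vartheta_k+Cs_k^{1+\tau}\log^\kappa n .$$
We have $s_k^{1+\tau}\le2^{-k}+n^{-(1+\tau)/(d+2+2\tau)}$. Iterating $k_n$ times proves the first claim.

Since $(1+\tau)/(d+2+2\tau)>1/(d+2)$, the final window is admissible for large $n$. For that window $\epsilon\le sh^{-p/2}\sqrt{\log n}$. Lemma 13(a), (8) and (16) give $\langle|\hat f-f|\rangle_{\mathcal J}\le C(s+\epsilon)$, which proves the second claim. ∎

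### A.6 Proof of Proposition 7

Extend the link by the same formula to $[-2,2]^2$ and by $1/2$ elsewhere. Then (A2) and (A3) hold, and $\mathcal S$ is spanned by the coordinate vectors $e_1,e_2$. Condition (A1) follows from $s^\tau\min(1,t/s)\le t^\tau$.

Under each local weighting, $X_2$ is independent of $(X_1,X_3)$. As $\eta$ is additive, $g^{\rm LS}_2=1/8$. Therefore $e_2^\top M^{\rm LS}_se_2=1/64$.

Let $u_1=st$ with $|t|\le1$, and let $|u_3|\le1/2$. Let $U,U'$ be independent standard normal variables. Up to exponentially small boundary terms, $s(g_1^{\rm LS},g_3^{\rm LS})$ is the slope of the regression of $\operatorname{sign}(t+U)/8$ on $(U,U')$ under the weight
$$1+s^\tau\sin(t+U)\sin(u_3/s+U').$$
Without this weight the slope is $(\phi(t)/4,0)$. Call the corresponding residual $\mathrm{res}_t(U)$. Expanding the normal equations gives, uniformly,
$$sg^{\rm LS}_1=\phi(t)/4+O(s^\tau),\qquad sg^{\rm LS}_3=s^\tau\Gamma(t)\cos(u_3/s)+O(s^{2\tau}),$$
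where $\Gamma(t)=e^{-1/2}E[\mathrm{res}_t(U)\sin(t+U)]$. The function $\Gamma$ is continuous, and
$$\Gamma(0)=\frac{\phi(0)}{4}\,e^{-1}\Big(\int_0^1e^{x^2/2}dx-1\Big)>0.$$

Restrict $t$ to a small fixed interval about zero, and $u_3$ to as many whole periods of $\cos(u_3/s)$ as fit in $[-1/2,1/2]$. This region has probability at least $cs$. The two leading terms are orthogonal on it under Lebesgue measure. For $v=(v_1,0,v_3)$, the remainders contribute $O\{s^\tau(|v_1|+s^\tau|v_3|)\}$ to $s\,v^\top g^{\rm LS}$. Hence, for small $s$,
$$v^\top M^{\rm LS}_sv\ge cs^{-1}(v_1^2+s^{2\tau}v_3^2)\ge cs^{2\tau-1}|v|^2 .$$

Let $w$ be a unit eigenvector for the smallest eigenvalue of $M^{\rm LS}_s$. That eigenvalue is at most $1/64$, so $|(M_s^{\rm LS})^{1/2}(w-w_2e_2)|\le1/4$. Since $\tau<1/2$, the last display forces $|w-w_2e_2|\to0$. As $P^{\rm LS}_sw=0$, we conclude that $\|P^{\rm LS}_s-P\|\ge|Pw|\to1$. ∎
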